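# Maximum Regularity Hyperassignments in Layered Hypergraphs with Applications to Rotation Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyperassignments model regularity in vehicle rotation planning by paying a bonus whenever a turn is repeated on several days. We study how much of this bonus can be collected in polynomial time if the underlying assignment must have minimum cost. We consider layered hypergraphs, in which turns of different days do not compete for the same arrival or departure. Suppose that there are $n$ trips, that hyperarcs consist of at most $d$ arcs, and that an optimal solution uses $k$ hyperarcs. For fixed $d\ge2$ and $\varepsilon>0$ we give a deterministic polynomial algorithm with ratio $O(k^{1-1/d+\varepsilon}\log^d n)$. Under the Exponential Time Hypothesis, the exponent $1-1/d$ of $k$ is best possible for every $d$. For maximum intersection multistage matching in bipartite graphs with $\nu$ vertices and at most $\mu$ edges shared by consecutive stages, we obtain the ratios $O(\nu^{1/2+\varepsilon})$ and $O(\mu^{1/3+\varepsilon}\log^2\nu)$. The previous ratio was $O(\sqrt\mu)$.

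## 1 Introduction

A vehicle rotation plan should be cheap, and it should look the same from day to day. Borndörfer and Heismann [4] combine these goals in the hyperassignment problem (HAP). A turn between two trips is an arc, and equal turns on different days form a hyperarc that costs less than the sum of its arcs. Without these bonuses the problem is an assignment problem. With them it is $\mathcal{NP}$-hard. This raises the question of how much regularity an efficient algorithm can obtain without increasing the operating cost.

The closest earlier results concern multistage matching, see [3, 12]. Chimani, Troost, and Wiedera [5] ask for perfect matchings in two graphs that have as many common edges as possible. They prove $\mathcal{NP}$-hardness and give a $\sqrt{2\mu}$-approximation, where $\mu$ is the number of edges shared by the graphs. Their method extends to minimum cost matchings and to longer sequences of graphs [6]. In dense graphs, however, its guarantee is no better than that of finding a single common edge.

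We answer the question for layered hypergraphs by determining the exponent of the best approximation ratio in terms of the size of an optimal solution. In the simplest case the result reads as follows. Suppose that $d$ daily assignment problems have optimal solutions with $k$ turns in common. Then optimal solutions with $k^{1/d-\varepsilon}$ common turns, up to a polylogarithmic factor in the number of trips, can be computed in polynomial time (Theorem 4.1). The same guarantee with $k^{1/d+\varepsilon}$ would refute the Exponential Time Hypothesis (Theorem 3.3). The algorithm allows arbitrary positive bonuses and any number of days, as long as each hyperarc involves at most $d$ of them.

The algorithm rests on two facts. First, every solution contains about $k^{1/d}$ hyperarcs that can be assembled, together with connecting paths, along a tree in which each partial solution has a bounded number of loose ends. Second, in a layered hypergraph the constraint that each trip is used once may be violated moderately and repaired afterwards. We search for such trees with the technique of Li, Xu, and Zhang [14] and Bamas, Li, and Rohwedder [2] for rounding dynamic programs with packing constraints. We prove the version that we need. The lower bound builds on the reduction of Dinur and Manurangsi [8] for constraints on two variables, which we extend to $d$ variables.

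The results have two limits. Layeredness is essential for our repair step, and we make no algorithmic claim without it. Moreover, the exponent is tight as a function of $k$; we do not determine the best ratio as a function of the number of trips alone.

## 2 Notions on Layered Hypergraphs

We use the graph based hypergraphs of [4] and identify a hyperarc with the set of its arcs. Logarithms written $\log$ are binary.

**Definition 2.1 (Graph Based Hypergraph, Rank).** A *graph based hypergraph* $(V,E,A)$ consists of a directed graph $(V,E)$, possibly with loops, and a set $A$ of *hyperarcs*. A hyperarc is a set of at least two arcs with distinct tails and distinct heads. The *rank* is the largest number of arcs in a hyperarc. We write $n=|V|\ge2$.

**Definition 2.2 (Assignment, Hyperassignment).** An *assignment* is a set $M\subseteq E$ that contains exactly one outgoing and one ingoing arc of every vertex. A *hyperassignment* is a pair $(M,H)$ of an assignment $M$ and a set $H\subseteq A$ of pairwise disjoint hyperarcs contained in $M$.

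**Definition 2.3 (Layered Hypergraph).** A graph based hypergraph is *layered* if $E$ is partitioned into *layers* such that

1. arcs with the same tail or the same head belong to the same layer, and
2. the arcs of every hyperarc belong to pairwise different layers.

The ingoing and the outgoing arcs of a vertex may lie in different layers. A rotation can therefore run through all layers.

**Problem 2.4 (Maximum Regularity Problem (MRP)).**

*Input:* A layered hypergraph $(V,E,A)$ that has an assignment, costs $c:E\to\mathbb Q$, and bonuses $\beta:A\to\mathbb Q_{>0}$.

*Output:* A hyperassignment $(M,H)$ that maximizes $\beta(H)=\sum_{a\in H}\beta(a)$ subject to $M$ being a minimum cost assignment.

This is the HAP with hyperarc costs $\sum_{e\in a}c(e)-\xi\beta(a)$ for sufficiently small $\xi>0$. Approximation ratios refer to the bonus. We denote the maximum bonus by $\mathrm{OPT}$ and the number of hyperarcs in a fixed optimal solution by $k$. We assume $k\ge1$.

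By complementary slackness, the minimum cost assignments are exactly the assignments whose arcs are tight for a fixed optimal dual solution. We delete all other arcs, and all hyperarcs containing them, and disregard costs from now on.

**Definition 2.5 ($d$-Day Instance).** A *$d$-day instance* consists of a bipartite graph $\Gamma$ and vertex sets $U_1,\dots,U_d$ such that every induced subgraph $\Gamma[U_i]$ has a perfect matching. The task is to choose perfect matchings $M_i$ of $\Gamma[U_i]$ that maximize $|M_1\cap\dots\cap M_d|$.

Here the possible turns are the same on all days, and only the set of trains varies. This is a special case of the MRP. Take disjoint copies of the graphs $\Gamma[U_i]$ as layers, direct the edges from left to right, and identify left and right vertices by any bijection. The $d$ copies of an edge that exists on all days form a hyperarc of bonus 1. In these instances $k=\mathrm{OPT}$.

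## 3 Complexity of the Maximum Regularity Problem (MRP)

We show in this section that $d$-day instances are already hard to approximate. The reductions use the following intermediate problem.

A *selection system* consists of disjoint sets $X_1,\dots,X_d$ of *nodes*, a nonempty set of *labels* for every node, and a set of *rewards*. A reward names one node from each $X_i$ and one label for each of these nodes. A *labeling* chooses a label for every node. It *collects* the rewards with which it agrees in all $d$ places.

**Lemma 3.1.** *Let $d\ge2$. A selection system can be transformed in polynomial time into a $d$-day instance whose solutions correspond to the labelings. The number of common edges of a solution equals the number of collected rewards.*

*Proof.* Start with disjoint edges, one for every reward, each with a left and a right end. For every node $x$ add vertices $s_x$ and $t_x$.

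Consider a label of $x$ that is named by $j$ rewards. Add a path with $4j+5$ edges from $s_x$ to $t_x$. Its edges number $3,7,\dots,4j-1$ are the edges of these rewards, traversed from left to right. All its other inner vertices are new. The resulting graph $\Gamma$ is bipartite.

Let $U_i$ consist of the vertices on the paths of the nodes in $X_i$. Each reward edge lies on exactly one such path. Every other edge of $\Gamma$ has an end that belongs to only one of the sets $U_i$. Hence $\Gamma[U_i]$ has one component for each $x\in X_i$, consisting of the paths of $x$.

On each path, a perfect matching uses either all odd or all even edges. It uses the odd edges on exactly one path of each node, and this path can be chosen freely. Thus a perfect matching selects a label for each node of $X_i$, and it contains exactly the reward edges that name a selected label. Only reward edges exist on all days. □

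The Label Cover problem asks for a labeling of the vertices of a bipartite graph that satisfies as many edges as possible, where each edge has a list of admissible label pairs. It is $\mathcal{NP}$-hard to approximate within any constant. It cannot be approximated within $2^{\log^{1-\varepsilon}N}$ on instances of size $N$, for any $0<\varepsilon<1$, unless $\mathcal{NP}$ has quasi-polynomial algorithms [1, 16]. Introducing one reward for every edge and admissible pair gives the following.

**Corollary 3.2.** *Approximating 2-day instances within any constant is $\mathcal{NP}$-hard. For $0<\varepsilon<1$, a polynomial algorithm with ratio $2^{\log^{1-\varepsilon}n}$ exists only if $\mathcal{NP}$ has quasi-polynomial algorithms.*

The exact exponent follows from the Exponential Time Hypothesis (ETH), which implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 3.3.** *Let $d\ge2$, $0<\varepsilon<1$, and $C\ge0$. Assuming ETH, no polynomial algorithm finds $\Omega(k^{1/d+\varepsilon}/\log^C n)$ common edges in every $d$-day instance. In particular, the MRP of rank $d$ then has no polynomial algorithm with ratio $O(k^{1-1/d-\varepsilon}\log^C n)$.*

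We use two known results. The first follows from the sparsification lemma [13] and the quasi-linear PCP theorem [7]. The second is due to Dvořák [9], see also [15].

**(F1)** Assuming ETH, there are constants $\eta,\kappa>0$ such that no algorithm running in time $2^{O(N/\log^\kappa N)}$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every truth assignment violates more than $\eta N$ clauses.

**(F2)** For every $0<\varepsilon\le1$ there are constants $\ell_0$ and $\gamma>0$ with the following property. If $m$ is sufficiently large, every graph with $m$ vertices and minimum degree at least $m^\varepsilon$ contains a subdivision of the complete graph on $\lfloor m^\gamma\rfloor$ vertices in which each edge is subdivided at most $\ell_0$ times.

*Proof of Theorem 3.3.* Consider a formula with $N$ clauses as in (F1), with $N$ large. Put $\ell=2\ell_0+1$.

*Construction.* Let $p$ be the largest power of two with $p^{2\ell+1}\le N$, and let $\mathbb F$ be the field with $p$ elements. A *point* is a pair $(y,Q)$, where $y\in\mathbb F$ and $Q$ is a polynomial over $\mathbb F$ of degree less than $2\ell$. There are $p^{2\ell+1}$ points. Distribute the clauses among them so that each point receives at most $2N/p^{2\ell+1}$ clauses.

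Let $\alpha$ be a power of $1/2$ with $\frac12\log^{-\kappa}N\le\alpha\le\log^{-\kappa}N$. Fix $Z\subseteq\mathbb F$ with $|Z|=\alpha p$. Choose disjoint sets $X_1,\dots,X_d$ of polynomials over $\mathbb F$ of degree less than $\lceil\log N\rceil$, each of size
$$m=\lfloor p^{\lceil\log N\rceil}/d\rfloor=2^{\Theta(\log^2N)}.$$
These polynomials are the nodes of our selection system. A node $P$ *sees* the point $(y,Q)$, and all clauses at this point, if $Q(P(y))\in Z$. Every node sees an $\alpha$-fraction of the points and hence at most $2\alpha N$ clauses.

The labels of $P$ are the truth assignments to the variables of these clauses that satisfy all of them. There are at most $2^{6\alpha N}$ labels. If some node has none, the formula is unsatisfiable and we stop. Two labels are *consistent* if they agree on their common variables. We introduce a reward for every choice of one node from each $X_i$ together with pairwise consistent labels.

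Lemma 3.1 yields a $d$-day instance in time $2^{O(N/\log^\kappa N)}$. It satisfies $\log n=O(N)=m^{o(1)}$.

*Satisfiable formulas.* The restrictions of a satisfying assignment collect $m^d$ rewards. An algorithm with the stated guarantee therefore finds at least $m^{1+d\varepsilon-o(1)}$ common edges.

*Formulas far from satisfiable.* Now let every truth assignment violate more than $\eta N$ clauses. Fix a labeling. Let $J$ be the graph on the $dm$ nodes in which two nodes are adjacent if their labels are consistent. We claim that every nonempty subgraph of $J$ has a vertex of degree less than $(dm)^\varepsilon$.

Suppose not. By (F2), $J$ contains a subdivision of a complete graph on $m^{\Omega(1)}$ vertices with at most $\ell_0$ subdivision vertices per edge. Put
$$q=\left\lceil\frac{10}{\eta\alpha}\right\rceil,\qquad r=\left\lceil\frac{10q^2}{\eta\alpha^\ell}\right\rceil.$$
Both numbers are polylogarithmic in $N$, so we can select $q$ branch vertices $P_1,\dots,P_q$ and $r$ further ones. Through the latter, any two nodes $P_i,P_j$ are joined by $r$ internally disjoint paths with at most $\ell$ inner nodes each. The set $S$ of all nodes on these paths has polylogarithmic size in $N$.

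Call a point *good* if

1. some $P_i$ sees it, and
2. for all $i\ne j$, it is seen by all inner nodes of one of the $r$ paths between $P_i$ and $P_j$.

Choose a point $(y,Q)$ uniformly at random. The values $P(y)$, $P\in S$, are distinct except with probability at most $|S|^2\lceil\log N\rceil/p=o(1)$. Condition on a $y$ for which they are distinct. Then the events "$P$ sees the point", $P\in S$, have probability $\alpha$ and are $2\ell$-wise independent.

By Chebyshev's inequality, a sum $Y$ of pairwise independent indicator variables satisfies $\Pr[Y=0]\le1/\mathbb E[Y]$. Condition 1 thus fails with probability at most $1/(q\alpha)\le\eta/10$. For a fixed pair $i,j$, the $r$ events in condition 2 are pairwise independent and have probability at least $\alpha^\ell$ each. They all fail with probability at most $1/(r\alpha^\ell)\le\eta/(10q^2)$. Altogether, the fraction of points that are not good is at most $\eta/5+o(1)\le\eta/2$. These points carry at most $\eta N$ clauses.

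Give each variable the value that it has in the first label of $P_1,\dots,P_q$ that contains it, or an arbitrary value if there is none. Consider a clause at a good point, seen by $P_i$. For every $j\ne i$ there is a path in $J$ from $P_i$ to $P_j$ whose inner nodes all see this clause. Adjacent labels on the path are consistent. Hence the label of $P_j$ agrees with that of $P_i$ on every variable of the clause that it contains. Our truth assignment therefore agrees with the label of $P_i$ on the clause and satisfies it. So at most $\eta N$ clauses are violated. This contradiction proves the claim.

By the claim, we can remove the nodes of $J$ one at a time, always taking one of current degree less than $(dm)^\varepsilon$. It follows that $J$ has at most $(dm)^{1+(d-1)\varepsilon}$ cliques of size $d$. Different collected rewards give different cliques of this size.

For large $N$ this bound is smaller than $m^{1+d\varepsilon-o(1)}$. The algorithm would distinguish the two kinds of formulas in time $2^{O(N/\log^\kappa N)}$, contradicting (F1). □

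## 4 Approximation of the Maximum Regularity Problem

We now match the exponent of Theorem 3.3.

**Theorem 4.1.** *For all fixed $d\ge2$ and $\varepsilon>0$, the MRP on layered hypergraphs of rank at most $d$ has a deterministic polynomial algorithm with approximation ratio $O(k^{1-1/d+\varepsilon}\log^d n)$.*

Compute any assignment $M_0$, and replace each arc $(u,v)$ by $(u,v')$, where $(v',v)\in M_0$. This only renames heads, so it preserves assignments, hyperarcs, and layers. We may therefore assume that every vertex has a loop.

For a multiset $X$ of arcs, the *boundary* $\partial X\in\mathbb Z^V$ is the vector of in-degrees minus out-degrees. The *load* of $X$ at a vertex is its out-degree. Both notions extend linearly to vectors in $\mathbb R^E$.

**Definition 4.2 (Piece, Plan).** A *piece* is a hyperarc or a directed path without repeated vertices. Paths may be empty and have bonus zero. A *plan* is a multiset of pieces. Its boundary, load, and bonus are the sums over its pieces. A plan is *closed* if its boundary is zero.

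A piece has load at most one at every vertex. The next lemma is the only place where layers are needed.

**Lemma 4.3.** *From a closed plan with bonus $B$ and maximum load $L\ge1$ one can compute in polynomial time a hyperassignment with bonus at least $B/L^d$.*

*Proof.* Form a multigraph with a separate copy of every arc of every piece. At each vertex, in-degree and out-degree are equal and at most $L$. Add loops until they equal $L$. By Kőnig's edge coloring theorem, the copies can be colored with $L$ colors such that each color class is an assignment.

For every layer choose a color independently and uniformly, and keep the copies of this color in this layer. By the first condition of Definition 2.3, the result is an assignment. By the second, every hyperarc piece keeps all its copies with probability at least $L^{-d}$. The surviving hyperarc pieces are disjoint, since no two copies of the same arc are kept.

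The expected bonus is at least $B/L^d$. Fixing the colors layer by layer by conditional expectations attains this value. □

### 4.1 Tree Plans

Fix a power of two $r\ge2$ and put
$$s=4dr,\qquad \rho=2s^d,\qquad \sigma=\frac{\log r}{\log\rho}.$$
Then $\sigma<1/d$, and $\sigma\to1/d$ as $r\to\infty$. For $d$ linear orders, the following lemma takes the place of the Erdős–Szekeres theorem [10] on two orders.

**Lemma 4.4.** *Let a set $S$ with $|S|\ge\rho$ carry between one and $d$ linear orders. Then $S$ has $r$ disjoint subsets, each of size at least $|S|/\rho$, such that in every order, of any two subsets one entirely precedes the other.*

*Proof.* Cut every order into $s$ intervals of size at most $\lceil|S|/s\rceil\le2|S|/s$. A *cell* is an intersection of one interval from each order. Call it *large* if it has at least $|S|/\rho$ elements. There are at most $s^d$ cells, so more than $|S|/2$ elements lie in large cells.

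Suppose that we have chosen fewer than $r$ large cells. Their defining intervals contain fewer than $rd\cdot2|S|/s=|S|/2$ elements. Some element of a large cell thus lies in none of these intervals, and we choose its cell next. We obtain $r$ large cells that use different intervals in every order. □

**Definition 4.5 (State, Tree Plan).** The set of *states* is
$$\Sigma=\{b\in\mathbb Z^V:\|b\|_1\le10dr\}.$$
A *tree plan of depth $D$* is a plan whose pieces are placed at the leaves of a complete binary tree of depth $D$, one per leaf, such that the total boundary of the pieces below every node is a state.

There are at most $(2n+1)^{10dr}$ states.

**Lemma 4.6.** *For every integer $D\ge\log(10dk)$ there is a closed tree plan of depth $D$ with load at most $d$ at every vertex and with bonus at least*
$$\frac{k^{\sigma-1}}{dr(1+\ln k)}\,\mathrm{OPT}.$$

*Proof.* Let $(M^*,H^*)$ be optimal with $|H^*|=k$. For some $j\le d$, the hyperarcs of size $j$ in $H^*$ have total bonus at least $\mathrm{OPT}/d$. Let $\beta_1\ge\beta_2\ge\cdots$ be their bonuses. Since $\sum_{t\le k}1/t\le1+\ln k$, there is a $t\le k$ with
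$$t\beta_t\ge\frac{\mathrm{OPT}}{d(1+\ln k)}.\tag{1}$$
Let $S$ consist of the first $t$ of these hyperarcs, and number the arcs of each from 1 to $j$.

The assignment $M^*$ is a disjoint union of directed cycles. List its arcs cycle after cycle, following the direction of each cycle. Every interval of this list consists of complete cycles and at most two paths, so its boundary has norm at most 4. Define the $i$-th order on $S$ by the positions of the $i$-th arcs in the list.

We build a complete $r$-ary tree of depth $\tau=\lfloor\log_\rho t\rfloor$. A node at depth $u$ carries a set $S'\subseteq S$ with $|S'|\ge t/\rho^u$ and intervals $I_1,\dots,I_j$ of the list. The interval $I_i$ contains the $i$-th arcs of all members of $S'$. The root carries $S$ and $j$ copies of the whole list.

If $u<\tau$, apply Lemma 4.4 to $S'$ and give the $r$ subsets to the children. Each $I_i$ can be partitioned into $r$ intervals, each containing the $i$-th arcs of one subset. Give these intervals to the corresponding children.

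At a leaf, choose one hyperarc $a\in S'$. Removing its $i$-th arc from $I_i$ leaves two intervals. Discard their complete cycles. Over all $i$, at most $4d$ paths remain. These paths and $a$ are the pieces of the leaf.

The pieces below a node consist of the arcs of its $j$ intervals, counted with multiplicity, except for some complete cycles. Their boundary therefore has norm at most $4d$. At the root the boundary is zero and the load is at most $j\le d$.

Replace every $r$-fold branching by a binary tree of depth $\log r$. The boundaries at the new nodes have norm at most $4dr$. Arrange the pieces of each leaf in a binary tree of depth $\lceil\log(4d+1)\rceil$, filling up with empty paths. Here the norms are at most $2d+8d=10d$. Since $r^\tau\le k$, the resulting tree plan has depth at most $\log(10dk)$. Further empty paths extend it to depth $D$.

The plan contains $r^\tau\ge t^\sigma/r$ hyperarcs of bonus at least $\beta_t$. Now (1) and $t^{\sigma-1}\ge k^{\sigma-1}$ give the bound. □

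### 4.2 A Linear Relaxation for Tree Plans

Without the load bound, a best tree plan could be found by dynamic programming over the states. Following [2, 14], we impose the load bound in conditional expectation at a constant number of depths.

**Lemma 4.7.** *Let $d$, $r$, and $h\ge1$ be fixed, and let $g\ge1$ be an integer. Suppose that there is a closed tree plan of depth $gh$ with load at most $d$ and bonus at least $B>0$. Then one can compute a closed plan that, for some $x\ge1/2$, has bonus $xB$ and load at most $2^{g+h+2}d\ln(6nx)$. The algorithm is deterministic and polynomial in the input size and $2^{gh}$.*

*Proof.* *The relaxation.* For $0\le j\le h$ and $b\in\Sigma$ we define a homogeneous linear system $\mathcal L_j(b)$ in nonnegative variables. It has a *mass* $\lambda$, a *load* $z\in\mathbb R^V$, and a *value* $w$. It always contains the constraints
$$z_v\le d\lambda\qquad\forall v\in V.\tag{2}$$

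The system $\mathcal L_0(b)$ has a variable $\lambda_a$ for every hyperarc $a$ with $\partial a=b$. It also has variables $\lambda_0$ and $\varphi\in\mathbb R^E$ with $\partial\varphi=\lambda_0b$. These are fixed to zero unless $b$ is the boundary of a path. We require
$$\lambda=\lambda_0+\sum_a\lambda_a,\qquad z=\operatorname{load}(\varphi)+\sum_a\lambda_a\operatorname{load}(a),\qquad w=\sum_a\lambda_a\beta(a).$$

For $j\ge1$, the system $\mathcal L_j(b)$ has variables $m_i(u)$ for $0\le i\le g$ and $u\in\Sigma$. It has variables $f_i(u',u'')$ for $1\le i\le g$ and all states $u',u''$ whose sum is a state. We require $m_0(b)=\lambda$, $m_0(u)=0$ for $u\ne b$, and
$$
\begin{aligned}
m_{i-1}(u)&=\sum_{u'+u''=u}f_i(u',u''),\\
m_i(u)&=\sum_{u'}\bigl(f_i(u,u')+f_i(u',u)\bigr)
\end{aligned}
\qquad\forall u\in\Sigma,\ 1\le i\le g.\tag{3}
$$
For every $u\in\Sigma$, the system further contains a fresh copy of $\mathcal L_{j-1}(u)$ whose mass equals $m_g(u)$. Its load $z$ and value $w$ are the sums of the loads and values of these copies. A solution with mass zero has load and value zero.

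A tree plan of depth $gj$ with boundary $b$ and load at most $d$ gives a solution of $\mathcal L_j(b)$ with mass one, the same load, and value equal to its bonus. This is clear for $j=0$. For $j\ge1$, let $m_i(u)$ count the nodes of state $u$ at depth $i$. Let $f_i(u',u'')$ count the nodes at depth $i-1$ whose children have states $u'$ and $u''$. For the copy of $\mathcal L_{j-1}(u)$, add up the solutions of all subtrees at depth $g$ with state $u$. The sum is a solution by homogeneity.

The system $\mathcal L_h(0)$ has polynomial size because $h$ is fixed. We maximize its value subject to $\lambda=1$. The maximum $w^*$ is finite and at least $B$.

*Sampling.* With every copy of a system $\mathcal L_j(b)$ that has positive mass $\lambda$ we associate a random plan with boundary $b$ and expected bonus $w/\lambda$.

For $j=0$, decompose $\varphi$ into cycles and into paths of boundary $b$ with total weight $\lambda_0$. If $b=0$, the empty path receives weight $\lambda_0$. Discard the cycles and give each hyperarc $a$ the weight $\lambda_a$. Return one piece, chosen with probability equal to its weight divided by $\lambda$.

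For $j\ge1$, grow a binary tree of depth $g$ from a root with state $b$. A node of state $u$ at depth $i-1$ independently receives children with states $(u',u'')$, where $u'+u''=u$, with probability $f_i(u',u'')/m_{i-1}(u)$. By (3) and induction on $i$, the expected number of nodes of state $u$ at depth $i$ is $m_i(u)/\lambda$. For each leaf, of state $u$ say, independently draw a plan from the copy of $\mathcal L_{j-1}(u)$. Return the union of these plans. It has the required boundary and expected bonus.

*The load.* Fix a vertex $v$ and let $X_v$ be the load of the random plan at $v$. Put $K=d2^g$ and $\theta_j=1/(2^{j+1}K)$. We claim that every copy of a system $\mathcal L_j(b)$ with positive mass satisfies
$$\mathbb E\bigl[e^{\theta_jX_v}\bigr]\le\exp\Bigl(\frac{z_v}{\lambda K}\Bigr).\tag{4}$$

We use the inequality $e^{y/2}\le1+y$ for $0\le y\le1$. For $j=0$ it gives (4) directly, since $X_v\in\{0,1\}$ and $\mathbb E[X_v]\le z_v/\lambda$.

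Let $j\ge1$. For each leaf of the random tree, take the load of its copy at $v$ divided by the mass of that copy. Let $Y$ be the sum of these $2^g$ numbers. Then $Y\le K$ by (2), and $\mathbb E[Y]=z_v/\lambda$. Jensen's inequality, the independence of the leaves, and the induction hypothesis give
$$\mathbb E\bigl[e^{\theta_jX_v}\mid\text{tree}\bigr]\le\mathbb E\bigl[e^{\theta_{j-1}X_v}\mid\text{tree}\bigr]^{1/2}\le e^{Y/(2K)}\le1+\frac YK.$$
Taking expectations proves (4).

*Derandomization.* Draw a plan from $\mathcal L_h(0)$. It is closed. Let $W$ be its bonus, and put
$$\Phi=\frac W{w^*}-\frac1{6n}\sum_{v\in V}(1+\theta_h)^{X_v}.$$
By (2) and (4), $\mathbb E[\Phi]\ge1-e/6>1/2$.

The sampling makes fewer than $2^{gh+1}$ random choices, each among polynomially many alternatives. Unexpanded nodes generate independent plans, whose distributions depend only on the copy, the depth, and the state. For all such triples, the expected bonus and the expectation of $(1+\theta_h)^{X_v}$ can be computed bottom-up by sums and products. The numbers involved have length polynomial in the input size and $2^{gh}$. The method of conditional expectations therefore finds an outcome with $\Phi\ge1/2$.

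For this outcome, $x=W/B\ge W/w^*\ge1/2$ and $(1+\theta_h)^{X_v}\le6nx$ for all $v$. The load bound follows from $\ln(1+\theta_h)\ge\theta_h/2$. □

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/(d+2)$ and $h=\lceil1/\delta\rceil$. Choose $r$ such that $\sigma\ge1/d-\delta$. We try all values $k\le n$ and keep the best result, so we may assume that $k$ is known.

Let $g=\lceil\log(10dk)/h\rceil$. Then $2^{gh}=O(k)$ and $2^g=O(k^\delta)$. By Lemma 4.6, Lemma 4.7 applies with
$$B=\Omega\bigl(k^{1/d-1-2\delta}\,\mathrm{OPT}\bigr).$$
It yields a closed plan with bonus $xB$, where $x\ge1/2$, and with load
$$O\bigl(k^\delta\ln(6nx)\bigr)=O\bigl(k^\delta x^{1/d}\log n\bigr).$$
Lemma 4.3 turns this plan into a hyperassignment with bonus
$$\Omega\Bigl(\frac{B}{k^{d\delta}\log^dn}\Bigr)=\Omega\Bigl(\frac{\mathrm{OPT}}{k^{1-1/d+\varepsilon}\log^dn}\Bigr).\qquad\square$$

## 5 Consequences for Regular Vehicle Rotation Planning

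Suppose that the turns of each of $T$ days form a separate assignment problem. Day $i$ is then described by a bipartite graph $\Gamma_i$ between arrivals and departures, with edge costs and at least one perfect matching. Vertices are named after trains, so that an edge can occur on several days. A *cheapest plan* consists of minimum cost perfect matchings $M_1,\dots,M_T$.

Theorems 3.3 and 4.1 directly cover the turns that are used on all days. For a week of seven days the exponent is $1/7$.

A measure closer to that of [4] also rewards turns that recur on only some days. We call
$$\sum_{i=1}^T|M_i|-\Bigl|\bigcup_{i=1}^TM_i\Bigr|$$
the number of *repetitions* of a plan. Here the exponent is $1/2$, whatever the number of days.

**Corollary 5.1.** *Let $\varepsilon>0$ be fixed and let $T$ be part of the input. If some cheapest plan has $R\ge1$ repetitions, a cheapest plan with $\Omega(R^{1/2-\varepsilon}/\log^2n)$ repetitions can be computed in polynomial time. Assuming ETH, the exponent $1/2$ cannot be increased, even for $T=2$.*

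*Proof.* We may assume $\varepsilon<1/2$. Introduce a hyperarc of bonus 1 for every two copies of an edge on different days. An edge used on $j\ge1$ days contributes $j-1$ repetitions. It admits at most $\lfloor j/2\rfloor$ disjoint hyperarcs, and this number is attained. Since $(j-1)/2\le\lfloor j/2\rfloor\le j-1$, the MRP has optimum at least $R/2$, and a solution with bonus $B$ has at least $B$ repetitions. Apply Theorem 4.1 with $d=2$.

For $T=2$, the repetitions are the common edges, so Theorem 3.3 applies. □

Finally, we consider the objective $\sum_{i<T}|M_i\cap M_{i+1}|$ of [5, 6].

**Corollary 5.2.** *Let each of the bipartite graphs $\Gamma_i$ have at most $\nu$ vertices, and let consecutive graphs share at most $\mu$ edges. For fixed $\varepsilon>0$, the maximum of $\sum_{i<T}|M_i\cap M_{i+1}|$ over all cheapest plans can be approximated in polynomial time within*
$$O\bigl(\min\{\nu^{1/2+\varepsilon},\ \mu^{1/3+\varepsilon}\log^2\nu\}\bigr).$$

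*Proof.* As in [5], solve the pairs of days $(1,2),(3,4),\dots$ and the pairs $(2,3),(4,5),\dots$ separately, and take the better plan. This loses a factor of two, so it suffices to treat $T=2$.

Let $k\ge1$ be the optimum. Then $k\le\min\{\nu,\mu\}$. Theorem 4.1 gives the ratio $O(k^{1/2+\varepsilon/2}\log^2\nu)$. This proves the first bound, and it proves the second if $k\le\mu^{2/3}$.

If $k>\mu^{2/3}$, it suffices to find $k^2/\mu$ common edges. An estimate of this kind also underlies [5]. Maximize $\sum_e\min\{x_e,y_e\}$ by linear programming, where $e$ ranges over the shared edges and $x,y$ range over the minimum cost faces of the two perfect matching polytopes. The maximum is at least $k$. By the Cauchy–Schwarz inequality, $\sum_ex_ey_e\ge k^2/\mu$.

Among the minimum cost perfect matchings, choose $M_1$ of maximum $y$-weight, and then $M_2$ with maximum overlap with $M_1$. Then $|M_1\cap M_2|\ge\sum_ex_ey_e\ge k^2/\mu$. □

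The degree of the running time grows quickly with $d$ and $1/\varepsilon$, so these algorithms are not meant to compete with the integer programming methods of [4, 11]. It remains open whether Theorem 4.1 holds for all graph based hypergraphs, which would cover overnight turns that couple the daily assignment problems. It is also open whether Corollary 5.2 extends to non-bipartite graphs.
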